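# Converting Lipschitzian Pseudocontractions into Nonexpansive Operators: Bounds on the Number of Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two evaluations of a Lipschitzian pseudocontraction with a fixed point suffice to build an attracting quasi-nonexpansive operator with the same fixed points. We ask whether a bounded number of evaluations can produce a nonexpansive one. Let $L>1$. In a real Hilbert space of dimension at least $2m+1$, we prove that no deterministic Borel rule with $m$ adaptive evaluations does this for all $L$-Lipschitzian pseudocontractions having a fixed point. Such a rule cannot even preserve the fixed points while making the residual paramonotone. In separable spaces, finitely many evaluations per point, with no uniform bound, do suffice. For formulas with constant coefficients and total weight $0<h\le m$, in dimension at least two, the best worst-case squared Lipschitz constant lies between $1+t$ and $\min\{e^t,1+8t\}$, where $t=h^2(L^2-1)/m$. We also give consequences for split problems.

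*Keywords.* Pseudocontractions, nonexpansive operators, paramonotonicity, oracle lower bounds, split common fixed point problems

## 1. Introduction

In 2009, Censor and Segal [5] introduced the *split common fixed point problem* (SCFP). Given operators $S$ and $T$ on real Hilbert spaces $\mathcal H_1$ and $\mathcal H_2$ and a bounded linear operator $A:\mathcal H_1\to\mathcal H_2$, it asks for a point of
$$\Gamma:=\{x\in F(S):Ax\in F(T)\},$$
where $F(\cdot)$ denotes the fixed point set. Jailoka and Suantai [11] solved the SCFP for attracting quasi-nonexpansive operators by a viscosity method with the stepsize of López et al. [14]. They then reached two larger classes by converting the operators, without changing their fixed points.

The first conversion replaces a $\kappa$-demicontractive operator $T$ by
$$T_\lambda:=I+\lambda(T-I),\qquad 0<\lambda<1-\kappa. \tag{1}$$
The second, which goes back to Ishikawa's iteration [9] (see also [20]), replaces an $L$-Lipschitzian hemicontractive operator by
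$$(TT_\delta)_\lambda,\qquad 0<\lambda<\delta<\frac1{\sqrt{1+L^2}+1}. \tag{2}$$
Both results are attracting quasi-nonexpansive [11, Lemmas 4.1 and 4.6].

These statements compare an arbitrary point with a fixed point. Conversion (1) also works for two arbitrary points: it makes a $\kappa$-strict pseudocontraction nonexpansive [3]. This is worth much more. Demiclosedness becomes automatic [18], orbits never move apart, and Halpern's iteration has residual $O(1/n)$ [13]. For a continuous pseudocontraction, the resolvent $(2I-T)^{-1}$ is nonexpansive and has the right fixed points. However, it is implicit, and in practice resolvents are approximated by inner loops; see, for instance, [1].

**Question:** Does (2) have a two-point counterpart? That is, can a bounded number of evaluations turn every $L$-Lipschitzian pseudocontraction into a nonexpansive operator with the same fixed points?

The closest results known to us concern formulas with fixed coefficients. Gorbunov, Loizou and Gidel [7] showed that the extragradient step need not be nonexpansive. Contractivity of Runge–Kutta formulas was studied for monotone fields in [4, 8], under inverse strong monotonicity in [6], and for convex gradients in [19]. These results do not cover self-adaptive stepsizes, truncated line searches, evaluations outside the span of earlier residuals, or rules that depend on the position of the current point. Such freedom matters, since the successful rule of Section 4.1 uses a fixed list of evaluation points.

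In Section 3, we answer the question negatively for all deterministic Borel rules with $m$ evaluations, in dimension at least $2m+1$. In Section 4, we relax the question in two ways. We give a positive answer in separable spaces when the number of evaluations is finite but unbounded, and we determine how close to nonexpansive a formula with constant coefficients can be. Section 5 contains applications to split problems, and Section 6 illustrates the bounds on the operator (2).

## 2. Preliminaries

All Hilbert spaces are real, $I$ is the identity, and $\operatorname{Lip}(T)$ is the least Lipschitz constant of $T$.

**Definition 2.1.** An operator $g:\mathcal H\to\mathcal H$ is

(i) *monotone* if $\langle gx-gy,x-y\rangle\ge0$ for all $x,y$;

(ii) *paramonotone* (see [10]) if it is monotone and $\langle gx-gy,x-y\rangle=0$ implies $gx=gy$;

(iii) *inverse strongly monotone* if, for some $c>0$, $\langle gx-gy,x-y\rangle\ge c\|gx-gy\|^2$ for all $x,y$.

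**Definition 2.2.** An operator $T:\mathcal H\to\mathcal H$ is

(i) *pseudocontractive* if $I-T$ is monotone;

(ii) *strictly pseudocontractive* if $I-T$ is inverse strongly monotone;

(iii) *hemicontractive* if $F(T)\ne\emptyset$ and $\langle x-Tx,x-u\rangle\ge0$ for all $x\in\mathcal H$ and $u\in F(T)$.

For $L>1$, let $\mathcal P_L(\mathcal H)$ be the class of $L$-Lipschitzian pseudocontractions on $\mathcal H$ that have a fixed point.

**Remark 2.3.** The following implications hold:
$$T\text{ nonexpansive}\ \Rightarrow\ T\text{ strictly pseudocontractive}\ \Rightarrow\ I-T\text{ paramonotone}.$$

**Definition 2.4.** An *$m$-evaluation rule* on $\mathcal H$ consists of Borel maps $Y_j:\mathcal H^j\to\mathcal H$, $1\le j\le m+1$. Its *run* for an operator $T$ from a point $x$ is
$$y_j=Y_j(x,g_1,\dots,g_{j-1}),\qquad g_j=y_j-Ty_j\qquad(1\le j\le m).$$
We call the $y_j$ *queries* and the $g_j$ *answers*. The rule converts $T$ into the operator
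$$U_Tx:=Y_{m+1}(x,g_1,\dots,g_m).$$

The maps $Y_j$ may depend on $L$ and may be discontinuous. Early stopping is covered by repeating a query. Formulas (1) and (2) are rules with $m=1$ and $m=2$.

We use three known results.

**Lemma 2.5.** ([12]) *A nonexpansive map from a subset of $\mathbb R^d$ into $\mathbb R^d$ has a nonexpansive extension to $\mathbb R^d$.*

**Lemma 2.6.** ([16]) *Let $\phi:\mathcal H\to\mathbb R$ be convex and continuous. For each $x$, the function $\phi+\frac12\|\cdot-x\|^2$ has a unique minimizer $\operatorname{prox}_\phi x$. The operator $\operatorname{prox}_\phi$ is firmly nonexpansive, and its fixed points are the minimizers of $\phi$.*

**Lemma 2.7.** (Special case of [11, Theorem 3.2]) *Let $S$ and $T$ be firmly nonexpansive, let $\Gamma\neq\emptyset$, and let $f$ be a contraction on $\mathcal H_1$. Suppose that $0<a\le\lambda_n\le b<2$, $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Then, for every $x_1$, the sequence*
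$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)S\big(x_n-\gamma_nA^*(I-T)Ax_n\big),\qquad \gamma_n=\frac{\lambda_n\|(I-T)Ax_n\|^2}{\|A^*(I-T)Ax_n\|^2}, \tag{3}$$
*with $\gamma_n=0$ if $Ax_n\in F(T)$, converges strongly to the point $x^*=P_\Gamma f(x^*)$, where $P_\Gamma$ is the metric projection.*

## 3. A Lower Bound for Arbitrary Evaluation Rules

Fix $L>1$. Call a rule *admissible* if, for every $T\in\mathcal P_L(\mathcal H)$, the operator $I-U_T$ is paramonotone and $F(U_T)=F(T)$.

The idea is to start the rule at two points $x$ and $x+v$, and to keep all answers orthogonal to $v$. Admissibility then forces the two displacements to coincide. A random construction hides $v$ from the rule, and lets us change an essential answer in one run without changing it in the other.

We begin with four lemmas. The first identifies an essential answer.

**Lemma 3.1.** *Consider an admissible rule on $\mathbb R^d$, a nonexpansive $T$ with a fixed point, and the run for $T$ from $x$. List its distinct queries as $y_1,\dots,y_n$, with answers $g_1,\dots,g_n$, and put $\psi=x-U_Tx$.*

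(i) *We have $\psi=\sum_i\beta_ig_i$ for some real numbers $\beta_i$.*

(ii) *If $Tx\ne x$ and the $g_i$ are linearly independent, then some index $i$ satisfies $\beta_i>0$ and $2\langle g_i,y_i-x\rangle<\|g_i\|^2$.*

*Proof.* Put
$$s_i(u)=\langle g_i,y_i-u\rangle-\tfrac12\|g_i\|^2,\qquad Z=\{u:s_i(u)\ge0\text{ for all }i\}.$$
The inequality $s_i(u)\ge0$ means $\|Ty_i-u\|\le\|y_i-u\|$. Thus $Z\supset F(T)\neq\emptyset$. By Lemma 2.5, every $u\in Z$ is a fixed point of a nonexpansive operator that agrees with $T$ at all the $y_i$. That operator has the same run from $x$. Admissibility gives
$$\langle\psi,x-u\rangle\ge0\quad(u\in Z),\qquad\text{with strict inequality if }\psi\ne0. \tag{4}$$
The set $Z$ is invariant under translations orthogonal to all the $g_i$, so (4) proves (i).

In case (ii), we have $\psi\ne0$, and $(s_i(u))_i$ ranges over all of $[0,\infty)^n$ as $u$ ranges over $Z$. By (4),
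$$\sum_i\beta_i\Big(s_i+\tfrac12\|g_i\|^2-\langle g_i,y_i-x\rangle\Big)>0\qquad\text{for all }s\in[0,\infty)^n.$$
Letting $s_i\to\infty$ gives $\beta_i\ge0$. Taking $s=0$ completes the proof. $\square$

The second lemma inserts a small rotation along a segment while preserving monotonicity.

**Lemma 3.2.** *Given $D\in\mathbb N$ and $r,K>0$, there is $\eta>0$ with the following property. Let $\varphi=I+N$ on $\mathbb R^D$ with $\operatorname{Lip}(N)\le\frac12$. Let $z,\omega\in\mathbb R^D$ with $\|\omega\|\le\eta$, and let $t_0\in\mathbb R$. Then there is a monotone $2$-Lipschitzian operator $\Phi$ on $\mathbb R^D\times\mathbb R$ that has a zero and satisfies, for $|t-t_0|\le K$,*
$$\Phi(z,t)=\big(\varphi(z)+(t-t_0)\omega,\,0\big),\qquad \Phi(w,t)=(\varphi(w),0)\ \text{ if }\|w-z\|\ge r. \tag{5}$$

*Proof.* By translation, assume $z=0$ and $t_0=0$. Fix a smooth function $\zeta$ that equals $1$ near $0$ and has compact support in $\{\|w\|<r\}$. Put $\theta=\|\nabla\zeta\|^2$, and let $\tau(t)$ be the projection of $t$ onto $[-K,K]$. Define
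$$\Phi(w,t)=\Big(\varphi(w)+\tau(t)\zeta(w)\omega,\ \ -\zeta(w)\langle\omega,w\rangle+\|\omega\|\big[\tau(t)\theta(w)+t-\tau(t)\big]\Big).$$
Then (5) holds. Below, $C$ denotes constants depending only on $D,r,K$. We have $\|\nabla\theta\|\le C\sqrt\theta$ and $\operatorname{Lip}(\Phi)\le\frac32+C\|\omega\|$.

At a point of differentiability, let $Q(p,s)=\langle \Phi'(w,t)(p,s),(p,s)\rangle$. If $|t|<K$, the terms $\pm s\zeta\langle\omega,p\rangle$ cancel, and
$$\begin{aligned}
Q(p,s)&=\langle\varphi'(w)p,p\rangle+t\langle\nabla\zeta,p\rangle\langle\omega,p\rangle-s\langle\nabla\zeta,p\rangle\langle\omega,w\rangle+\|\omega\|\big(st\langle\nabla\theta,p\rangle+\theta s^2\big)\\
&\ge\big(\tfrac12-C\|\omega\|\big)\|p\|^2-C\|\omega\|\sqrt\theta\,\|p\||s|+\|\omega\|\theta s^2.
\end{aligned}$$
If $|t|>K$, then $\tau$ is locally constant, and
$$Q(p,s)\ge\big(\tfrac12-C\|\omega\|\big)\|p\|^2-C\|\omega\|\|p\||s|+\|\omega\|s^2.$$
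Choose $\eta$ with $C\eta\le\frac14$ and $C^2\eta\le1$. Then both lower bounds are nonnegative and $\operatorname{Lip}(\Phi)\le2$. A Lipschitz map with $Q\ge0$ almost everywhere is monotone, as one sees by mollification.

If $\omega=0$, then $\Phi$ has a zero because $-N$ has a fixed point. Otherwise $\Phi$ is a bounded perturbation of the strongly monotone map $(w,t)\mapsto(\varphi(w),\|\omega\|t)$. Hence it points outward on a large sphere, and Brouwer's theorem gives a zero. $\square$

The third lemma says that a few matrix–vector products cannot locate the kernel of a Gaussian matrix. The conditioning argument is familiar from query lower bounds; compare [2].

**Lemma 3.3.** *Let $G$ be a $2m\times(2m+1)$ matrix with independent standard Gaussian entries. Suppose that, for $j=1,\dots,m$, a Borel procedure chooses $p_j$, observes $Gp_j$, chooses $s_j$, and observes $G^\top s_j$. For each $\delta>0$, there are $R\ge1$ and $\sigma>0$, depending only on $m$ and $\delta$, such that with probability at least $1-\delta$,*
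$$\|G\|\le R\quad\text{and}\quad\|Gp\|\ge\sigma\|p\|\ \text{ for all }p\in\operatorname{span}\{p_1,\dots,p_m\}.$$

*Proof.* By Gram–Schmidt orthogonalization, inserting a new direction when necessary, we may assume that the $p_j$ are orthonormal.

Condition on the observations preceding $Gp_j$. The compression of $G$ from $\{p_1,\dots,p_{j-1}\}^\perp$ to $\{s_1,\dots,s_{j-1}\}^\perp$ is then standard Gaussian. This follows by induction: in orthonormal bases determined by the past, each product reveals at most one new row or column of the current compression, and the remaining entries are independent of it.

Let $\Pi_j$ be the projection onto the orthogonal complement of $\{s_i,Gp_i:i<j\}$. Its rank is positive, and $\Pi_jGp_j$ is conditionally standard Gaussian on its range. Hence $\mathbb P(\|\Pi_jGp_j\|<c)\le c$.

Take $c=\delta/(2m)$, and take $R\ge1$ with $\mathbb P(\|G\|>R)\le\delta/2$. With probability at least $1-\delta$, we have $\|G\|\le R$ and each $Gp_j$ is at distance at least $c$ from the span of its predecessors. The singular values of $[Gp_1\ \cdots\ Gp_m]$ then have product at least $c^m$, and each is at most $R$. So $\sigma=c^m/R^{m-1}$ works. $\square$

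The last lemma provides linear independence despite adaptivity.

**Lemma 3.4.** *Let $(\xi_\iota)$ be a countable family of independent, uniformly bounded random vectors in $\mathbb R^D$, each with a density. For $1\le j\le D$, let*
$$a_j=c_j+\sum_\iota\gamma_{j\iota}\xi_\iota,$$
*where the vector $c_j$ and the absolutely summable scalars $\gamma_{j\iota}$ are Borel functions of $a_1,\dots,a_{j-1}$. Call step $j$ fresh if, for some $\iota$, we have $\gamma_{j\iota}\ne0$ and $\gamma_{i\iota}=0$ for all $i<j$. Then the vectors obtained at fresh steps are almost surely linearly independent.*

*Proof.* Fix $j$ and $\iota$, and fix all variables except $\xi_\iota$. Suppose that $\iota$ makes step $j$ fresh for some value of $\xi_\iota$. Then $a_1,\dots,a_{j-1}$ do not depend on $\xi_\iota$, and $a_j$ is an invertible affine function of $\xi_\iota$. Thus $a_j$ lies in the proper subspace $\operatorname{span}\{a_1,\dots,a_{j-1}\}$ with probability zero. Apply Fubini's theorem and take the union over $j$ and $\iota$. $\square$

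We can now prove the main theorem.

**Theorem 3.5.** *Let $L>1$, $m\in\mathbb N$ and $\dim\mathcal H\ge2m+1$. For every $m$-evaluation rule on $\mathcal H$, there is $T\in\mathcal P_L(\mathcal H)$ such that $F(U_T)\ne F(T)$ or $I-U_T$ is not paramonotone.*

*Proof.* Suppose that an admissible rule exists.

*Step 1: Reduction to $\mathbb R^{2m+1}$.* Let $P$ be the projection onto a subspace $\mathcal H_0$ of dimension $2m+1$. For $T\in\mathcal P_L(\mathcal H_0)$, the operator $\bar T=TP+I-P$ belongs to $\mathcal P_L(\mathcal H)$, and $F(\bar T)=F(T)+\mathcal H_0^\perp$. For $x\in\mathcal H_0$ and $u\in F(T)$, admissibility gives
$$\langle x-U_{\bar T}x,\,x-u-e\rangle\ge0\qquad\text{for all }e\in\mathcal H_0^\perp.$$
Hence $U_{\bar T}$ maps $\mathcal H_0$ into itself. The restrictions of the maps $PY_j$ form a rule on $\mathcal H_0$ that converts $T$ into $U_{\bar T}|_{\mathcal H_0}$, so this rule is admissible. We may therefore assume $\mathcal H=\mathbb R^{D+1}$ with $D=2m$.

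*Step 2: A random operator.* Put $\delta=1/(12m)$, take $R$ and $\sigma$ from Lemma 3.3, and set
$$\varepsilon=\min\{1,\sigma/4\},\qquad\mu=R^{-2}\min\{1,(L-1)/2\}.$$
Choose the following objects independently:

- a Gaussian matrix $G$ as in Lemma 3.3;
- an isotropic Gaussian point $x\in\mathbb R^{D+1}$, with variance so large that a translation by a unit vector changes the probability of any Borel set by at most $\delta$;
- vectors $\xi_{n,q}$, for $n\ge1$ and $q\in\mathbb Z^D$, uniform in the ball of radius $2^{-D-2}\varepsilon$ about $0$ in $\mathbb R^D$.

With $\chi(w)=\max\{0,1-\|w\|_\infty\}$, define
$$N(w)=\sum_{n,q}4^{-n}\chi(2^nw-q)\,\xi_{n,q},\qquad\varphi=I+N,$$
$$Ty=y-\mu G^\top\varphi\big(G(y-x)\big). \tag{6}$$
For each $n$, at most $2^D$ terms are nonzero at any given point. Therefore $\sup\|N\|\le\varepsilon$ and $\operatorname{Lip}(N)\le\frac12$.

Suppose that $\|G\|\le R$ and that $G$ is onto. Since $N$ is nonexpansive,
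$$2\langle\varphi(w)-\varphi(w'),w-w'\rangle\ge\|\varphi(w)-\varphi(w')\|^2.$$
Together with $\mu R^2\le1$, this shows that $T$ is nonexpansive. It has a fixed point because $\varphi$ has a zero. Moreover, $N(0)\neq0$ almost surely, and then $Tx\ne x$.

Let $v$ be a Borel choice of a unit vector in $\ker G$, and put $x'=x+v$. Replacing $x$ by $x'$ does not change (6). Call the runs from $x$ and $x'$ the *first* and *second* runs. Call $G(y-x)=G(y-x')$ the *image* of a query $y$.

*Step 3: A likely event.* Let $\mathcal G$ be the set of triples $(G,x,\xi)$ with the following properties.

(G1) The matrix $G$ is onto and $\|G\|\le R$.

(G2) The inequality $\|Gp\|\ge\sigma\|p\|$ holds on the span of the vectors $y-x$, where $y$ ranges over the queries of the first run. It also holds on the span of the vectors $y-x'$ for the second run.

(G3) Any two queries, from either run, are at distance at most $K$. Their images are either equal or at distance at least $r$.

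Given $x$ and $\xi$, one evaluation of (6) uses one product with $G$ and one with $G^\top$. By Lemma 3.3, (G1) and the first half of (G2) hold with probability at least $1-\delta$. The second run for $(G,x,\xi)$ is the first run for $(G,x',\xi)$, and the laws of these two triples differ by at most $\delta$ on every Borel set. Hence the second half of (G2) fails with probability at most $2\delta$.

Each outcome has finitely many queries. We can therefore fix constants $r,K>0$ such that (G3) fails with probability at most $\delta$. Altogether,
$$\mathbb P(\mathcal G^c)\le4\delta=\frac1{3m}. \tag{7}$$
By (G2), distinct queries within one run have distinct images.

*Step 4: An essential query near $x$.* Write $y_j,w_j,g_j$ for the queries, images and answers of the first run, and put $\psi=x-U_Tx$.

An evaluation of $\varphi$ at a new point is fresh in the sense of Lemma 3.4, because a sufficiently fine bump is positive there and vanishes at all earlier points. Also, $G^\top$ is injective on $\mathcal G$. Thus, almost surely on $\mathcal G$, the answers at distinct queries of the first run are linearly independent.

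Lemma 3.1 now gives an index $k$, which we take to be the first occurrence of its query, such that
$$\psi\notin\operatorname{span}\{g_j:y_j\ne y_k\} \tag{8}$$
and $2\langle g_k,y_k-x\rangle<\|g_k\|^2$. Since $\mu R^2\le1$, the last inequality yields $2\langle\varphi(w_k),w_k\rangle<\|\varphi(w_k)\|^2$. Equivalently, $\|w_k\|<\|N(w_k)\|$, and so
$$\|w_k\|<\sigma/4. \tag{9}$$
Let $\mathcal E_k$ be the event that $\mathcal G$, (8) and (9) hold and $y_k\notin\{y_1,\dots,y_{k-1}\}$. By (7), we can fix $k$ with $\mathbb P(\mathcal E_k)\ge2/(3m)$.

*Step 5: Resampling one coefficient.* Take $\eta$ from Lemma 3.2, and fix $n$ with
$$2^{1-n}\sqrt D<r,\qquad 4^{-n}\le\eta.$$
For $q\in\mathbb Z^D$, let $B_q$ be the event that coordinatewise rounding of $2^nw_k$ gives $q$ and that $\chi(2^nw_j-q)=0$ for all $j<k$. These events are disjoint, and by (G2) and (G3) they cover $\mathcal E_k$. On $B_q$, changing $\xi_{n,q}$ does not change the first $k-1$ answers. Thus $B_q$ does not depend on $\xi_{n,q}$.

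Let $\xi^*$ be one more independent vector with the same law as the $\xi_{n,q}$. On $B_q$, define $\xi'$ by replacing $\xi_{n,q}$ with $\xi^*$. Outside all the $B_q$, put $\xi'=\xi$. Since $B_q$ does not depend on the replaced variable, $(G,x,\xi')$ has the same law as $(G,x,\xi)$. By (7), the event
$$\mathcal E_k\cap\{(G,x,\xi')\in\mathcal G\} \tag{10}$$
has positive probability.

Let $\varphi^\sharp$ and $T^\sharp$ be the maps built from $\xi'$, and put $z=w_k$. From now on, work in (10) and compare **the first run for $T$** with **the second run for $T^\sharp$**.

The first run for $T^\sharp$ also queries $y_k$. Applying (G3) to both triples, we see that every query in the two compared runs is within distance $K$ of $y_k$, and that its image $w$ satisfies $w=z$ or $\|w-z\|\ge r$. In the latter case, $w$ lies outside the resampled bump, so $\varphi^\sharp(w)=\varphi(w)$.

We claim that, almost surely on (10),
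$$g_k\notin\operatorname{span}\big(\{g_j:y_j\ne y_k\}\cup\{\text{answers of the second run for }T^\sharp\}\big). \tag{11}$$
For each fixed $q$, apply Lemma 3.4, conditionally on $G$ and $x$, to the first run with $\xi$ followed by the second run with $\xi_{n,q}$ replaced by $\xi^*$. There are $D=2m$ evaluations. The first visit to each image is fresh. In particular, step $k$ is fresh.

On the intersection of (10) with $B_q$, the first visit to $z$ in the second run, if there is one, is also fresh, since it is the first use of $\xi^*$. Consequently, every vector in the set in (11) equals the answer at a fresh step other than $k$. There are only countably many $q$, so (11) follows. Fix an outcome in (10) satisfying (11).

*Step 6: One operator realizing both runs.* By (G2) and (9), $y_k$ is the only query of the first run with image $z$, and $\|y_k-x\|<\frac14$. Put $t_0=\langle v,y_k-x\rangle$.

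The second run for $T^\sharp$ has at most one query point $y'$ with image $z$. If there is none, put $\omega=0$. Otherwise $\|y'-x'\|<\frac14$, so $t_1=\langle v,y'-x\rangle$ satisfies $t_1-t_0>\frac12$. In this case put
$$\omega=\frac{\varphi^\sharp(z)-\varphi(z)}{t_1-t_0}.$$
In both cases $\|\omega\|\le4^{-n}\le\eta$.

Take $\Phi$ from Lemma 3.2. The linear map $My=(Gy,\langle v,y\rangle)$ is invertible, and $\|M\|\le R$. Define
$$\widetilde Ty=y-\mu M^\top\Phi\big(M(y-x)\big).$$
Then $I-\widetilde T$ is monotone, has a zero, and has Lipschitz constant at most $2\mu R^2\le L-1$. Hence $\widetilde T\in\mathcal P_L(\mathcal H)$.

By (5), $\widetilde T$ agrees with $T$ at every query of the first run for $T$, and with $T^\sharp$ at every query of the second run for $T^\sharp$. Therefore
$$x-U_{\widetilde T}x=\psi,\qquad x'-U_{\widetilde T}x'=\psi':=x'-U_{T^\sharp}x'.$$
By Lemma 3.1(i), applied to $T$ and $T^\sharp$, each of $\psi$ and $\psi'$ lies in the span of the answers of its run. These answers belong to the range of $G^\top$, which is $v^\perp$. Thus $\langle\psi'-\psi,x'-x\rangle=0$. Paramonotonicity of $I-U_{\widetilde T}$ gives $\psi=\psi'$.

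By (8), $g_k$ lies in the span of $\psi$ and the $g_j$ with $y_j\ne y_k$. Since $\psi=\psi'$, this contradicts (11). $\square$

Remark 2.3 now gives the answer to our question.

**Corollary 3.6.** *Let $\mathcal H$ be infinite-dimensional and let $L>1$. For no $m$ does an $m$-evaluation rule convert every $T\in\mathcal P_L(\mathcal H)$ into a nonexpansive operator with the same fixed points. The same holds for conversion into a strict pseudocontraction, even if its constant may depend on $T$.*

**Remark 3.7.** Theorem 3.5 assumes no lower bound on $\|x-U_Tx\|$ in terms of $\|x-Tx\|$, and no continuity of $U_T$. Thus arbitrarily small steps do not avoid the obstruction. The condition $L>1$ is necessary, since $U_T=T$ works for $L=1$.

## 4. Two Relaxations of the Conversion Problem

### 4.1. Finitely Many Evaluations without a Uniform Bound

The uniform bound in Corollary 3.6 cannot be omitted. The following construction combines Minty's description of zeros by half-spaces [15] with a proximal map that can be computed exactly from finitely many of them.

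**Theorem 4.1.** *Let $\mathcal H$ be separable. There is a deterministic procedure that assigns to every continuous hemicontractive $T:\mathcal H\to\mathcal H$ a firmly nonexpansive operator $\widehat T$ with $F(\widehat T)=F(T)$, and computes each value $\widehat Tx$ from finitely many evaluations of $T$.*

*Proof.* Fix a dense sequence $\{z_k\}$, and put $g_k=z_k-Tz_k$. Define
$$e_k(y)=\frac{\langle g_k,y-z_k\rangle}{k(1+\|g_k\|)(1+\|z_k\|)},\qquad E_n=\max\{0,e_1,\dots,e_n\},\qquad E=\sup_nE_n.$$
Then $|e_k(y)|\le(1+\|y\|)/k$. The functions $E_n$ and $E$ are nonnegative, convex and $1$-Lipschitzian.

Hemicontractivity gives $E=0$ on $F(T)$. If $Ty\ne y$, then $\langle z-Tz,y-z\rangle>0$ for $z=y-s(y-Ty)$ with small $s>0$. By continuity, the same inequality holds at some $z_k$, so $E(y)>0$. By Lemma 2.6, $\widehat T:=\operatorname{prox}_{E^2/2}$ is firmly nonexpansive and $F(\widehat T)=F(T)$.

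To compute $\widehat Tx$, first evaluate $Tx$, and return $x$ if $Tx=x$. Otherwise compute $p_n=\operatorname{prox}_{E_n^2/2}x$ for $n=1,2,\dots$, which uses only $Tz_1,\dots,Tz_n$. Stop when
$$E_n(p_n)\ge(1+\|p_n\|)/n. \tag{12}$$
At that moment $E(p_n)=E_n(p_n)$. Since $E\ge E_n$ everywhere, $p_n=\widehat Tx$.

It remains to prove termination. Comparing the minimizer $p_n$ with $x$ gives $\|x-p_n\|\le E(x)$, so $\{p_n\}$ is bounded. Comparing it with $p_n+s(x-p_n)$ and letting $s\downarrow0$ gives $\|x-p_n\|\le E_n(p_n)$. Hence
$$2E_n(p_n)\ge E_n(x)\to E(x)>0,$$
and (12) eventually holds. $\square$

### 4.2. Nearly Nonexpansive Formulas

An *$m$-stage formula* is a rule of the form
$$y_j=x-\sum_{i<j}a_{ji}g_i,\qquad g_j=y_j-Ty_j,\qquad U_Tx=x-\sum_{j=1}^mb_jg_j, \tag{13}$$
with constant real coefficients. Its *weight* is $h=\sum_jb_j$. For example, (2) has weight $\lambda(1+\delta)$. Define
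$$\Lambda_m(h)=\inf\ \sup_{T\in\mathcal P_L(\mathcal H)}\operatorname{Lip}(U_T),$$
where the infimum is over all $m$-stage formulas of weight $h$.

The proof below prescribes different derivatives at different stages, a device from the stability theory of Runge–Kutta methods [4, 8].

**Theorem 4.2.** *Let $\dim\mathcal H\ge2$, $L>1$ and $0<h\le m$. Put $t=h^2(L^2-1)/m$. Then*
$$1+t\le\Lambda_m(h)^2\le\min\big\{(1+t/m)^m,\ 1+8t\big\}.$$
*The lower bound holds for every $h>0$.*

*Proof.* Put $\ell=\sqrt{L^2-1}$. For the lower bound, it suffices to work in the plane $\mathbb C$ and extend operators by the identity on its orthogonal complement. Fix a formula (13).

Let $\mathcal I$ be the class of $T$ such that $\operatorname{Lip}(T)<L$ and $I-T$ is strongly monotone. Such operators have fixed points, so $\mathcal I\subset\mathcal P_L(\mathbb C)$. Choose $T\in\mathcal I$ and $x$ that maximize the number $n$ of distinct queries. List these queries as $p_1,\dots,p_n$ in order of first appearance.

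Let $z_1,\dots,z_n\in\mathbb C$ satisfy $\operatorname{Re}z_c>0$ and $|1-z_c|<L$. Write $g=I-T$. In disjoint discs of radius $r$ about the $p_c$, replace $g$ by
$$(1-\zeta_c(y))\,g(y)+\zeta_c(y)\big(g(p_c)+z_c(y-p_c)\big),\qquad \zeta_c(y)=\min\Big\{1,\ \epsilon\log\frac r{|y-p_c|}\Big\}.$$
Since $|\nabla\zeta_c(y)|\le\epsilon/|y-p_c|$, the new derivative is almost everywhere within $O(\epsilon)$ of a convex combination of $g'(y)$ and multiplication by $z_c$. For small $\epsilon$, the modified operator $\widetilde T$ therefore belongs to $\mathcal I$. It has the same run from $x$, and $I-\widetilde T$ is affine with slope $z_c$ near $p_c$.

Now start from $x+e$ with $e$ small. Distinct queries remain distinct. By maximality of $n$, coinciding queries continue to coincide. The query $p_c$ thus moves to $p_c+W_ce$, and $U_{\widetilde T}(x+e)-U_{\widetilde T}x=\Theta(z)e$, where
$$W_c=1-\sum_{c'<c}A_{cc'}z_{c'}W_{c'},\qquad\Theta(z)=1-\sum_cB_cz_cW_c.$$
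Here $A_{cc'}$ and $B_c$ are sums of coefficients in (13). They do not depend on $z$, and $\sum_cB_c=h$. The worst-case Lipschitz constant of the formula is at least $|\Theta(z)|$. By continuity, this remains true at $z_c=\mathrm i\ell s_c$ with $s_c=\pm1$.

Choose these signs independently and uniformly. Since $W_c$ depends only on earlier signs, $\mathbb EW_c=1$, and the variables $1,s_1W_1,\dots,s_nW_n$ are orthogonal. Hence
$$\mathbb E|\Theta|^2=1+\ell^2\sum_cB_c^2\,\mathbb E|W_c|^2\ge1+\ell^2\sum_cB_c^2\ge1+t.$$

For the upper bounds, let $T\in\mathcal P_L(\mathcal H)$, $d=x-y$ and $q=(I-T)x-(I-T)y$. Then $\langle q,d\rangle\ge0$ and $\|q\|^2\le\ell^2\|d\|^2+2\langle q,d\rangle$. For $0<\lambda\le1$, it follows that
$$\|d-\lambda q\|^2\le(1+\lambda^2\ell^2)\|d\|^2.$$
Thus the formula $(T_{h/m})^m$, which has weight $h$, has squared Lipschitz constant at most $(1+t/m)^m\le e^t$. For $t\le1$, this is at most $1+2t$.

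For $t>1$, put $\vartheta=\sqrt t$ and use
$$(1-\vartheta)I+\vartheta\big(T_{h/(\vartheta m)}\big)^m.$$
This formula has weight $h$ and Lipschitz constant at most $\vartheta(1+\sqrt e)<\sqrt{8t}$. $\square$

**Corollary 4.3.** *Fix $h>0$ and $L>1$, and let $\dim\mathcal H\ge2$. As $\epsilon\downarrow0$, the least $m$ with $\Lambda_m(h)\le1+\epsilon$ is asymptotic to $h^2(L^2-1)/(2\epsilon)$. Repeating the relaxation (1) attains this asymptotic value.*

*Proof.* By Theorem 4.2, $t\le2\epsilon+\epsilon^2$ is necessary. If $m\ge h$, then $t\le2\log(1+\epsilon)$ is sufficient for $(T_{h/m})^m$. $\square$

**Remark 4.4.** If $h(1+L)<\log2$, then $(T_{h/m})^m$ also has exactly the fixed points of $T$. Indeed, its answers satisfy $\|g_{j+1}-g_j\|\le\frac hm(1+L)\|g_j\|$, so $\|g_j-g_1\|\le(e^{h(1+L)}-1)\|g_1\|$. Their sum therefore vanishes only when $g_1=0$.

## 5. Applications

### 5.1. Split Common Fixed Point Problems

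Theorem 4.1 can replace conversion (2) in the viscosity method. In separable spaces, this removes the Lipschitz and demiclosedness assumptions of [11, Theorem 4.7], assuming only continuity. The price is that the number of evaluations per iteration is finite but not bounded in advance.

**Corollary 5.1.** *Let $\mathcal H_1$ and $\mathcal H_2$ be separable, let $S$ and $T$ be continuous and hemicontractive, and assume $\Gamma\neq\emptyset$. With $f$, $\lambda_n$ and $\alpha_n$ as in Lemma 2.7, iteration (3) applied to $\widehat S$ and $\widehat T$ converges strongly to $x^*=P_\Gamma f(x^*)$.*

*Proof.* The operators $\widehat S$ and $\widehat T$ are firmly nonexpansive and define the same set $\Gamma$. Apply Lemma 2.7. $\square$

### 5.2. Split Variational Inequality Problems

The method for split variational inequalities in [11, Theorem 5.2] requires inverse strongly monotone operators. One might hope to reach monotone Lipschitzian operators by converting them first. With boundedly many evaluations, this is impossible in infinite dimensions even for unconstrained variational inequalities, whose solutions are the zeros of the operator.

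**Corollary 5.2.** *Let $c>0$ and $\dim\mathcal H\ge2m+1$. No deterministic Borel rule using $m$ evaluations per point converts every monotone $c$-Lipschitzian operator $g$ having a zero into an inverse strongly monotone operator, or even a paramonotone operator, with the same zeros.*

*Proof.* For $T\in\mathcal P_2(\mathcal H)$, the operator $g=\frac c3(I-T)$ is monotone and $c$-Lipschitzian. If the rule converts it into $\widehat g$, then $U_T=I-\widehat g$ defines an admissible rule. This contradicts Theorem 3.5. $\square$

## 6. A Numerical Example

**Example 6.1.** Let $\mathcal H=\mathbb C$, $L=\sqrt2$, $\delta=\frac13$ and $\lambda=\frac14$. These parameters satisfy the condition in (2). The resulting formula has weight $h=\frac13$, and the multiplier in the proof of Theorem 4.2 is
$$\Theta(z_1,z_2)=\tfrac34+\tfrac14(1-z_2)\big(1-\tfrac13z_1\big).$$
For the linear pseudocontraction $Ty=(1-\mathrm i)y$, both slopes equal $\mathrm i$, and $|\Theta(\mathrm i,\mathrm i)|^2=137/144$. So (2) is a contraction for this $T$.

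For a nonlinear operator, the slopes at the two queries can be arbitrarily close to $\mathrm i$ and $-\mathrm i$. The worst-case squared Lipschitz constant of (2) is therefore at least
$$|\Theta(\mathrm i,-\mathrm i)|^2=173/144\approx1.20139.$$
Table 1 gives the bounds of Theorem 4.2 for the same weight.

| $m$ | Lower bound for every formula | Upper bound for $(T_{h/m})^m$ |
|---|---|---|
| 1 | 1.11111 | 1.11111 |
| 2 | 1.05556 | 1.05633 |
| 4 | 1.02778 | 1.02807 |
| 10 | 1.01111 | 1.01117 |

Table 1: Worst-case squared Lipschitz constants for $L=\sqrt2$ and $h=1/3$

**Remark 6.2.** Formula (2) never increases the distance to a fixed point. In this example, it nevertheless separates pairs of points more, in the worst case, than a single relaxation of the same weight.

## 7. Concluding Remarks

Two evaluations make a Lipschitzian pseudocontraction with a fixed point attracting quasi-nonexpansive. In a separable infinite-dimensional Hilbert space, making it nonexpansive with the same fixed points is possible with finitely many evaluations per point. No deterministic Borel rule does so with a uniformly bounded number. These results relate to earlier work as follows:

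- The failure of nonexpansiveness shown for the extragradient step in [7] extends to every $m$-evaluation rule that preserves fixed point sets, in dimension at least $2m+1$. Even paramonotonicity of the residual fails.
- For the explicit formulas with constant coefficients considered in Runge–Kutta contractivity theory [6, 19], Theorem 4.2 determines the unavoidable expansion on Lipschitzian pseudocontractions. It does so up to an absolute factor for $0<h\le m$, and with the sharp leading constant as $t\to0$.
- Theorem 4.1 strengthens the conclusion of [11, Lemma 4.6] to firm nonexpansiveness in separable spaces, at the cost of an unbounded number of evaluations.

Theorem 3.5 shows that at least $d/2$ evaluations are needed in $\mathbb R^d$. We have not determined whether some bound depending only on $d$ and $L$ suffices when $d\ge2$.

## References

[1] A. Alacaoglu, D. Kim, S. J. Wright, Revisiting inexact fixed-point iterations for min-max problems: stochasticity and structured nonconvexity, arXiv:2402.05071 (2024).

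[2] M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth, The gradient complexity of linear regression, Proc. Conference on Learning Theory (2020).

[3] F. E. Browder, W. V. Petryshyn, Construction of fixed points of nonlinear mappings in Hilbert space, J. Math. Anal. Appl. 20 (1967) 197–228.

[4] K. Burrage, J. C. Butcher, Stability criteria for implicit Runge–Kutta methods, SIAM J. Numer. Anal. 16 (1979) 46–57.

[5] Y. Censor, A. Segal, The split common fixed point problem for directed operators, J. Convex Anal. 16 (2009) 587–600.

[6] G. Dahlquist, R. Jeltsch, Reducibility and contractivity of Runge–Kutta methods revisited, BIT 46 (2006) 567–587.

[7] E. Gorbunov, N. Loizou, G. Gidel, Extragradient method: $O(1/K)$ last-iterate convergence for monotone variational inequalities and connections with cocoercivity, Proc. AISTATS (2022).

[8] W. H. Hundsdorfer, M. N. Spijker, A note on B-stability of Runge–Kutta methods, Numer. Math. 36 (1981) 319–331.

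[9] S. Ishikawa, Fixed points by a new iteration method, Proc. Amer. Math. Soc. 44 (1974) 147–150.

[10] A. N. Iusem, On some properties of paramonotone operators, J. Convex Anal. 5 (1998) 269–278.

[11] P. Jailoka, S. Suantai, Viscosity approximation methods for split common fixed point problems without prior knowledge of the operator norm, Filomat 34 (2020) 761–777.

[12] M. D. Kirszbraun, Über die zusammenziehende und Lipschitzsche Transformationen, Fund. Math. 22 (1934) 77–108.

[13] F. Lieder, On the convergence rate of the Halpern-iteration, Optim. Lett. 15 (2021) 405–418.

[14] G. López, V. Martín-Márquez, F. Wang, H. K. Xu, Solving the split feasibility problem without prior knowledge of matrix norms, Inverse Problems 28 (2012) 085004.

[15] G. J. Minty, Monotone (nonlinear) operators in Hilbert space, Duke Math. J. 29 (1962) 341–346.

[16] J. J. Moreau, Proximité et dualité dans un espace hilbertien, Bull. Soc. Math. France 93 (1965) 273–299.

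[17] A. S. Nemirovsky, D. B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, 1983. (Origin of the oracle model and the indistinguishability method used in Section 3.)

[18] Z. Opial, Weak convergence of the sequence of successive approximations for nonexpansive mappings, Bull. Amer. Math. Soc. 73 (1967) 591–597.

[19] J. M. Sanz-Serna, K. C. Zygalakis, Contractivity of Runge–Kutta methods for convex gradient systems, SIAM J. Numer. Anal. 58 (2020) 2079–2092.

[20] Y. Yao, Y. C. Liou, J. C. Yao, Split common fixed point problem for two quasi-pseudo-contractive operators and its algorithm construction, Fixed Point Theory Appl. 2015, Article 127.
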